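# Task-Based Quantization with Limited Analog Memory, with Application to Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hardware-limited task-based quantizers combine their input linearly before scalar analog-to-digital converters (ADCs). In massive MIMO channel estimation, such combiners have been designed with either unlimited analog storage or none. We characterize the range in between. Our setting has Gaussian channels, uncorrelated antennas, causal linear combiners with $m$ analog registers per antenna and no feedback, ADCs with interval cells, and arbitrary digital processing. For any fixed orthogonal pilots, an interval scheduling problem gives the least number of conversions that preserves the optimal estimate. It also gives the high-rate distortion exponent for ADCs of equal resolution. We then consider consecutive Fourier pilots, with the number of users and the pilot length growing proportionally at fixed pilot energy, and obtain a sharp tradeoff between memory, oversampling and aliasing. In this limit, with $b$ bits per real channel coefficient, equal-resolution ADCs attain the excess distortion of optimal vector quantization within a bounded factor if and only if $m\ge\frac{\ln 4}{\pi^2}\,b\ln b-O(b)$. Unequal resolutions do not change the leading term.

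## I. Introduction

A receiver that digitizes a signal in order to estimate a parameter does not need an accurate copy of the signal. Task-based quantizers exploit this by reducing the dimension in analog before conversion [2]. Shlezinger, Eldar and Rodrigues [1] applied the idea to a base station with $N$ antennas that estimates the channels of $K$ users from $L$ pilot symbols. Under an additive model for the ADC error, and for identical users, their excess mean-squared error (MSE) is within a constant factor of optimal vector quantization [1, Ex. 2].

This performance relies on analog storage. The combiner of [1, Prop. 3] mixes samples from the entire pilot period, and a direct implementation holds $K$ running sums per antenna. Since such storage may be hard to build, [1, Prop. 4] gives a second design that uses none and has a larger error. Later work on sampling [3] and on non-uniform ADCs [4] leaves the memory unconstrained. To our knowledge, the memory needed to retain the gain of [1] has not been determined.

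Several neighboring problems have been studied. The state dimension of a given time-varying system is described in [5], and that of a linear code in [6], [7]. We borrow minimal-span bases from [6] and the idea of cutting time into windows from [7]. The rational functions of Zolotarev and Newman underlie elliptic filters and low-rank approximations of spectral projections [8]–[10]. Related eigenvalue counts for time-frequency limiting are known asymptotically at a fixed threshold [11], from above with explicit constants [12], and from both sides up to constant factors [13]. The closest lower bound we know is that of Franco-Rubio and Cirac [14], for Gaussian matrix product states approximating a half-filled band. They prove that the number of bond modes must grow faster than the logarithm of the system size, and argue heuristically for a squared logarithm. These works do not optimize memory against a conversion or bit budget.

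Here we study that optimization for Gaussian channels and uncorrelated antennas. Our lower bounds cover all causal linear combiners without feedback, including those that vary in time, mix antennas and sample irregularly.

We begin with fixed pilots and determine exactly how many conversions each register saves. In the configuration simulated in [1], with 10 users and 40 discrete Fourier transform (DFT) pilot symbols, preserving the optimal estimate takes $40-3m$ conversions per antenna for integer $m\le10$.

We then let $K$ and $L$ grow proportionally, at fixed pilot energy, for pilots that fill a band of DFT frequencies. The required memory stops growing with $K$. Reducing aliasing to $e^{-\Lambda}$ with $(1+\delta)K$ conversions per antenna takes
$$m\sim\frac{\Delta(\Lambda-\Delta/2)}{\pi^2},\qquad \Delta=\min\{\ln(1/\delta),\Lambda\},$$
registers as $\Delta\to\infty$. For ADCs with interval cells, this yields the $b\ln b$ threshold stated in the abstract.

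Section II describes combiners with memory. Section III treats arbitrary pilots, and Section IV treats the many-user limit. Section V discusses the role of the pilots, and Section VI concludes. The longer proofs are in the Appendix.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences, and $a^+=\max(a,0)$. A vector $\mathbf v$ is identified with the polynomial $v(z)=\sum_tv_tz^t$. Integrals over the unit circle without an explicit measure use $d\omega/2\pi$.

## II. Preliminaries in Analog Combining

**Definition 1 (Combiner).** A combiner with $N$ antennas and memory $m$ is a recursion
$$\begin{bmatrix}\mathbf s[t]\\ \mathbf z[t]\end{bmatrix}=\mathbf G_t\begin{bmatrix}\mathbf s[t-1]\\ \mathbf y[t]\end{bmatrix},\qquad t=0,\dots,L-1,\qquad \mathbf s[-1]=\mathbf 0 .$$
The input is $\mathbf y[t]\in\mathbb C^N$, the state has dimension at most $mN$, and the output is $\mathbf z[t]\in\mathbb C^{p_t}$ with $p_t\ge0$. The deterministic matrices $\mathbf G_t$ are arbitrary.

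Stacking over time gives $\mathbf z=\mathbf A\mathbf y$, where $\mathbf A$ has $P=\sum_tp_t$ rows, one per conversion. Spatial combining as in [1, Prop. 4] has $m=0$.

A *window* $\mathcal T$ is a set of consecutive times, possibly wrapping around modulo $L$. We write $p(\mathcal T)=\sum_{t\in\mathcal T}p_t$. *Cut* $t$ is the boundary between times $t$ and $t+1$. The next two lemmas are standard in substance [5], [6].

**Lemma 1.** The columns of $\mathbf A$ belonging to a window $\mathcal T$ have rank at most $p(\mathcal T)+mN$. If $\mathcal T$ ends at $L-1$, the rank is at most $p(\mathcal T)$.

*Proof:* An input supported on $\mathcal T$ affects outputs outside $\mathcal T$ only through the state at the end of $\mathcal T$. ∎

For a subspace $\mathcal W\subset\mathbb C^L$, let $\mathcal W_t$ consist of its vectors supported on $[0,t]$. Let $\mathcal W^t$ consist of the truncations of all its vectors to $[0,t]$. The *state dimension* of $\mathcal W$ is $\max_t(\dim\mathcal W^t-\dim\mathcal W_t)$. It equals that of $\mathcal W^\perp$, because orthogonal complementation exchanges the two operations.

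**Lemma 2.** If $\mathcal W$ has state dimension at most $m$, some single-antenna combiner with memory $m$ has orthonormal rows and kernel $\mathcal W^\perp$.

*Proof:* At time $t$, output the inner products of $\mathbf y$ with an orthonormal basis of $\mathcal W_t\ominus\mathcal W_{t-1}$. Store its inner products with a basis of $\mathcal W^t\ominus\mathcal W_t$. Truncation to $[0,t-1]$ maps both spaces into $\mathcal W^{t-1}\ominus\mathcal W_{t-1}$. All these numbers are therefore linear functions of the previous state and $y[t]$. ∎

## III. Task-Based Quantization with Limited Memory

### A. Problem Formulation

We use the model of [1, Sec. IV] with uncorrelated antennas and unit noise variance. The columns of $\mathbf U\in\mathbb C^{L\times K}$ are the orthonormalized pilots, and $\boldsymbol\Pi=\mathbf U\mathbf U^H$. The antennas observe independent vectors
$$\mathbf y_n\sim\mathcal{CN}\big(\mathbf 0,\ \mathbf I+\mathbf U\,\mathrm{diag}(\gamma_u)\mathbf U^H\big).$$
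The minimum-MSE channel estimate at antenna $n$ is $\tilde{\mathbf g}_n=\mathrm{diag}(a_u)\mathbf U^H\mathbf y_n$. We assume that
$$0\le\gamma_u\le\gamma,\qquad 0<a_-\le a_u\le a_+ .\tag{1}$$

The real and imaginary parts of the $j$th combiner output each enter an ADC with $M_j\ge2$ interval cells. The thresholds are arbitrary, and dither independent of $\mathbf y$ is allowed. The bit budget is
$$\sum_j\log_2M_j\le NKb .$$
Thus $b=RL/(2K)$ in terms of the quantization rate $R$ of [1]. An arbitrary digital map produces the estimate $\hat{\mathbf g}$, whose excess MSE is
$$\mu=\frac1{NK}\,\mathbb E\|\tilde{\mathbf g}-\hat{\mathbf g}\|^2 .$$

Let $\mu^*(m,b)$ be the infimum of $\mu$ over all $N$ and all systems with memory $m$ and equal resolutions $M_j=M$. Our constructions treat each antenna separately, so they work for every $N$. By [1, Prop. 1], optimal vector quantization has excess MSE
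$$a_-^24^{-b}\le\mu^{\rm Opt}\le a_+^2(1+\gamma)4^{-b}.$$

### B. Aliasing and Quantization Error

Let $\mathbf Q$ be the orthogonal projection onto $\ker\mathbf A$. The *aliasing* of the combiner is
$$\varepsilon(\mathbf A)=\frac1{NK}\mathrm{Tr}\big((\boldsymbol\Pi\otimes\mathbf I_N)\mathbf Q\big).$$
It vanishes exactly when $\tilde{\mathbf g}$ is a function of $\mathbf A\mathbf y$.

Let $D_M$ be the least MSE of an $M$-level quantizer for $\mathcal N(0,1)$. Recall that $M^2D_M\to\sqrt3\pi/2$ [16].

**Lemma 3.**

1. Every system has $\mu\ge a_-^2\,\varepsilon(\mathbf A)$.
2. For every $0<\tau\le1$,
$$\mu\ge a_-^2\tau^2\prod_j\big(1+\tau(M_j-1)\big)^{-2/(NK)}.\tag{2}$$
For equal resolutions and $b\ge1$, the ratio $\chi=\max\{1,P/(NK)\}$ satisfies $\chi\le b$ and
$$\mu\ge a_-^2(e\chi)^{-2}\,4^{-b/\chi}.\tag{3}$$
3. If $\mathbf A$ has orthonormal rows, then rescaling its outputs and using identical $M$-level ADCs with linear recovery achieves
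$$\mu\le a_+^2(1+\gamma)\Big(\sqrt{\varepsilon(\mathbf A)}+\sqrt{PD_M/(NK)}\Big)^2.\tag{4}$$

*Proof:* See Appendix A.

Too few conversions thus cause aliasing, while too many lower the resolution of each ADC.

### C. Arbitrary Pilots

The *span* of a nonzero vector is the interval from its first to its last nonzero entry. Choose a basis of $\ker\mathbf U^H$ with least total span length. Its spans have distinct left ends and distinct right ends, since otherwise a subtraction would shorten one of them.

Let $\nu(m)$ be the largest number of these $L-K$ spans that can be selected so that every cut is crossed by at most $m$ of them.

**Theorem 1.** Fix the pilots, the statistics and an integer $m\ge0$. For every $N$, the least number of conversions of a combiner with memory $m$ and zero aliasing is $N(L-\nu(m))$. Moreover, for all large $b$,
$$c\,4^{-bK/(L-\nu(m))}\le\mu^*(m,b)\le C\,4^{-bK/(L-\nu(m))},\tag{5}$$
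where the constants depend only on the pilots and the statistics.

*Proof:* See Appendix B.

In particular, sharing registers between antennas never reduces the number of conversions needed for zero aliasing.

**Example 1.** Let the pilots be the first $K$ DFT columns, as in [1, Sec. V]. Any $K$ rows of $\mathbf U$ form an invertible Vandermonde matrix, so the spans are $[j,j+K]$ for $0\le j<L-K$. We may select at most $m$ of any $K$ consecutive spans. Writing $L-K=qK+r$ with $0\le r<K$ gives
$$\nu(m)=qm+\min(r,m),\qquad m\le K.$$
For $K=10$ and $L=40$, the excess MSE is of order $4^{-10b/(40-3m)}$. Whenever $L\ge2K$, the optimal exponent requires all $K$ registers.

## IV. Application: Massive MIMO with Many Users

### A. System Model

Theorem 1 lets the rate grow for a fixed number of users. We now take the limits in the opposite order.

Let $\mathcal I$ be a union of $J$ disjoint closed arcs of the circle, each of positive length, with total length $2\pi\beta$ and $\beta<1$. The pilots are the vectors $(e^{-i\omega t}/\sqrt L)_t$ for the DFT frequencies $\omega\in\mathcal I$. Then $K/L\to\beta$, and the pilots of [1] correspond to $J=1$.

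The bounds (1) are held fixed as $L\to\infty$, so the pilot energy per user stays bounded. In this section, constants depend only on $\mathcal I$, $a_\pm$ and $\gamma$ unless stated otherwise. The phrase "for all large $L$" allows dependence on every parameter except $N$ and the system.

### B. Achievable Aliasing without Quantization

**Theorem 2.** Let $\Lambda\ge2$ and $0\le\delta\le1$, and set
$$\Delta=\min\{\ln(1/\delta),\Lambda\},\qquad \Psi=\frac J{\pi^2}\,\Delta\Big(\Lambda-\frac\Delta2\Big).\tag{6}$$
The following hold for all large $L$.

1. Every combiner with $P\le(1+\delta)NK$ and $\varepsilon(\mathbf A)\le e^{-\Lambda}$ has memory $m\ge\Psi-C\Lambda$.
2. Some single-antenna combiner with orthonormal rows has $P\le(1+\delta)K$, aliasing at most $e^{-\Lambda}$, and memory $m\le\Psi+C(\Lambda+\Delta\ln\Lambda)$.

*Proof:* See Appendices C and D.

The two bounds have the same leading term whenever $\Delta\to\infty$. For $J=1$ and $\Delta\ll\Lambda$, this term is $\Lambda\Delta/\pi^2$. That is the classical order of an elliptic filter with fixed passband ripple, stopband power gain $e^{-\Lambda}$ and transition width of order $\delta$. Time variation, irregular sampling and antenna mixing cannot improve on this constant.

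The converse rests on the next lemma. For a positive semidefinite matrix, let $\mathrm{Tail}(\cdot\,;k)$ be the sum of all but its $k$ largest eigenvalues, interpolated linearly for noninteger $k$. This function is convex and nonincreasing in $k$.

**Lemma 4.** Let the pilots be any $K$ DFT columns. Let $\mathbf V$ have columns $\mathbf v_j$ supported on $[0,w-1]$, where $w\le L$, and put $\kappa=\max_{|z|=1}\sum_j|v_j(z)|^2$. Every combiner with memory $m$ satisfies
$$\varepsilon(\mathbf A)\ge\frac L{K\kappa}\,\mathrm{Tail}\Big(\mathbf V^H\boldsymbol\Pi\mathbf V;\ \frac{wP}{NL}+m\Big).\tag{7}$$

*Proof:* Let $\mathbf V_t$ be the cyclic shift of $\mathbf V$ by $t$, tensored with $\mathbf I_N$. It is supported on a window $\mathcal T_t$. By Lemma 1, $(\mathbf I-\mathbf Q)\mathbf V_t$ has rank at most $p(\mathcal T_t)+mN$. Since $\boldsymbol\Pi$ is circulant, the Eckart–Young theorem gives
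$$\|(\boldsymbol\Pi\otimes\mathbf I)\mathbf Q\mathbf V_t\|_F^2\ge N\,\mathrm{Tail}\big(\mathbf V^H\boldsymbol\Pi\mathbf V;\ p(\mathcal T_t)/N+m\big).$$
Now sum over $t$. The eigenvalues of $\sum_t\mathbf V_t\mathbf V_t^H$ are values of $\sum_j|v_j|^2$ at roots of unity, so the left side is at most $\kappa NK\varepsilon(\mathbf A)$. On the right, apply convexity together with $\sum_tp(\mathcal T_t)=wP$. ∎

### C. Achievable MSE with Quantized Outputs

Define
$$m_0=\frac{J\ln4}{\pi^2}\,b .$$

**Theorem 3.**

1. For $b\ge2$, $m\ge0$ and all large $L$,
$$c\,b\,e^{-m/m_0}-C\ \le\ \ln\frac{\mu^*(m,b)}{\mu^{\rm Opt}}\ \le\ C\,b\,e^{-m/m_0}+C.\tag{8}$$
2. Suppose that $a_u=a_+$ and $\gamma_u=\gamma$ for all users. If $m/m_0-\ln b\to\infty$ as $b\to\infty$, then
$$\limsup_{b\to\infty}\ \limsup_{L\to\infty}\ \frac{\mu^*(m,b)}{\mu^{\rm Opt}}\le\frac{\sqrt3\pi}2 .$$
3. Allow unequal resolutions, fix $B\ge1$, and let $b$ be large enough in terms of $B$. For all large $L$, every system with $\mu\le B\mu^{\rm Opt}$ has
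$$m\ge m_0(\ln b-\ln\ln b-C_B),$$
where $C_B$ may depend on $B$.

*Proof:* See Appendix E.

By (8), the loss relative to vector quantization stays bounded exactly when $m\ge m_0\ln b-O(b)$. With a fixed fraction $\theta<1$ of this memory, the loss is a factor $\exp(\Theta(b^{1-\theta}))$.

The constant in part 2 is the one obtained by computing $\tilde{\mathbf g}$ exactly in analog and quantizing each entry optimally. The $K$ accumulators per antenna can therefore be replaced by a number that does not depend on $K$.

## V. Discussion

In [1], the MSE of the unrestricted combiner is the same for all orthogonal pilots. Under a memory constraint, even the order of the pilot symbols matters.

Suppose that $K$ divides $L$, and take every $(L/K)$th DFT column, so that the pilots have period $K$. Apply Lemma 4 with the first $K$ coordinate vectors. Then $\kappa=K$ and $\mathbf V^H\boldsymbol\Pi\mathbf V=(K/L)\mathbf I$, so
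$$\varepsilon(\mathbf A)\ge1-\frac P{NL}-\frac mK .$$
With $P/(NL)$ bounded away from one, small aliasing requires memory linear in $K$.

Now reorder the same symbols so that repetitions are adjacent. The spans have the form $[t,t+1]$, and Theorem 1 shows that a single register gives zero aliasing with $P=NK$. Consecutive DFT pilots lie between these two cases.

## VI. Conclusions

We determined the analog memory needed for task-based channel estimation with linear combiners and uncorrelated antennas. For fixed pilots, the tradeoff with conversions is exact. For consecutive DFT pilots and many users, the threshold for near-optimal quantization is $(\ln4/\pi^2)\,b\ln b$ to leading order.

The constants in the error terms are not optimized, and for fixed $\delta>0$ Theorem 2 does not give the exact aliasing exponent. Correlated antennas, feedback from the ADCs, and non-interval quantizers such as modulo ADCs are not covered.

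## Appendix

### A. Proof of Lemma 3

*Part 1.* Write $\mathbf y$ as the received pilots plus white noise $\boldsymbol\xi$. Reveal the received pilots, the dither and $\mathbf A\mathbf y$ to the decoder. What remains unknown is $\mathbf Q\boldsymbol\xi$, which has covariance $\mathbf Q$. The bound follows.

*Part 2.* We count cells, as in [15]. Reveal the dither and all the vectors $(\mathbf I-\boldsymbol\Pi)\mathbf y_n$. These are independent of the vectors $\mathbf U^H\mathbf y_n$, which have $2NK$ real coordinates. Each ADC cuts this space with at most $M_j-1$ parallel hyperplanes.

In $\mathbb R^k$, such families create at most $\tau^{-k}\prod(1+\tau(M_j-1))$ cells, the product running over the families. This follows by induction on the families. Each hyperplane of a new family adds at most as many cells as the earlier families create on it, in dimension $k-1$.

If there are at most $\mathcal R$ cells, the Gaussian distortion-rate function gives $\mu\ge a_-^2\mathcal R^{-1/(NK)}$. Each output contributes two families, which proves (2).

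For (3) with $P\ge NK$, take $\tau=1/(\chi M)$ and use $2\le M\le2^{b/\chi}$. For $P<NK$, use $\mu\ge a_-^24^{-b}$.

*Part 3.* Each output has variance at most $1+\gamma$. Scale it to the ADC, and let $\hat{\mathbf z}$ be the resulting reconstruction of $\mathbf z$. Apply the task matrix to $\mathbf A^H\hat{\mathbf z}$. Since
$$\mathbf y-\mathbf A^H\hat{\mathbf z}=\mathbf Q\mathbf y+\mathbf A^H(\mathbf z-\hat{\mathbf z}),$$
the triangle inequality gives (4). ∎

### B. Proof of Theorem 1

Select $\nu(m)$ basis vectors with at most $m$ crossings per cut, and let $\mathcal V$ be the subspace they generate. Then $\dim\mathcal V^t$ is at most the number of selected spans that have begun by time $t$. Also, $\dim\mathcal V_t$ is at least the number that have ended. Hence $\mathcal V$ has state dimension at most $m$.

Lemma 2, applied to $\mathcal V^\perp$, gives zero aliasing with $L-\nu(m)$ conversions per antenna. With $M=\lfloor2^{bK/(L-\nu(m))}\rfloor$, inequality (4) gives the upper bound in (5).

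For the converse, note that each span crosses a consecutive set of cuts. The incidence matrix of spans and cuts is thus totally unimodular, so the selection problem and its linear programming dual have integral optima [17, Ch. 19]. Hence there is a set $\mathcal X$ of cuts with
$$\nu(m)=m|\mathcal X|+\#\{\text{spans crossing no cut of }\mathcal X\}.$$

These cuts divide time into $|\mathcal X|+1$ windows. Since the span ends are distinct, the null vectors of $\mathbf U^H$ supported on a window $\mathcal T$ are generated by the basis vectors supported there. The principal submatrix $\boldsymbol\Pi_{\mathcal T}$ therefore has rank $|\mathcal T|$ minus the number of spans inside $\mathcal T$.

Let $\lambda_+$ be the least positive eigenvalue among these submatrices. The parts of $\ker\mathbf A$ supported on the different windows are orthogonal, and Lemma 1 bounds their codimensions. Ky Fan's principle now gives
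$$NK\varepsilon(\mathbf A)\ge\lambda_+\Big(N\sum_{\mathcal T}\mathrm{rank}\,\boldsymbol\Pi_{\mathcal T}-P-mN|\mathcal X|\Big)=\lambda_+\big(N(L-\nu(m))-P\big).$$
This proves the first claim.

Finally, put $\chi_0=(L-\nu(m))/K$. If $\mu>1/b$, the lower bound in (5) is immediate. Otherwise, the last display and Lemma 3 give $\chi_0-C/b\le\chi\le b$. The right side of (3) first increases and then decreases in $\chi$. It is therefore at least $c\min\{4^{-b/\chi_0},b^{-2}\}$, which proves (5). ∎

### C. Proof of Theorem 2, Part 1

We construct the test matrix for Lemma 4.

**Lemma C.1.** There is $\eta_0>0$ with the following property. Let $\Lambda\ge2$ and $e^{-\Lambda}\le\eta\le\eta_0$. Put $w=\lceil20\Lambda/\eta\rceil$, and define $\Psi$ by (6) with $\Delta=\ln(1/\eta)$. Then some $\mathbf V$ supported on $[0,w-1]$ has $\kappa\le C\Lambda e^\Lambda$ and, for all large $L$, the matrix $\mathbf V^H\boldsymbol\Pi\mathbf V$ has at least $\beta w+\Psi-C\Lambda$ eigenvalues exceeding $1/5$.

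*Proof:* Take $\eta_0\le1/2$ smaller than half the length of every arc and every gap.

*Step 1: a polynomial that is large outside the band.* Let $d(\omega)$ be the circular distance to $\mathcal I$, and let $d_\eta=\max(d,\eta)$. Define $q=0$ on $\mathcal I$ and $q=\Lambda+\ln d_\eta$ elsewhere, so that $0\le q\le2\Lambda$. With $r=1-\eta$, set
$$H(z)=\frac12\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,q(\omega),\qquad h_0(z)=e^{H(rz)}.$$
Then $1\le|h_0|\le e^\Lambda$ for $|z|<1/r$, so the $k$th Taylor coefficient of $h_0$ has modulus at most $e^\Lambda r^k$.

Let $h$ be the Taylor polynomial of $h_0$ of degree $w-1$. Since $r^w\le e^{-20\Lambda}$ and $1/\eta\le e^\Lambda$, on the closed unit disc we have
$$|h-h_0|\le e^{-18\Lambda},\qquad |h'-h_0'|\le2we^{-18\Lambda},\qquad |h_0'/h_0|\le\frac{2\Lambda}{1-r^2}\le\frac w{10}.$$
Thus $h$ has no zeros there, and $|h'/h|\le w/8$.

The Poisson kernel at radius $r$ is at most $C\eta/(\eta^2+u^2)$ for $|u|\le\pi$. Moreover,
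$$q(\omega-u)\le\Lambda+\ln d_\eta(\omega)+\ln(1+|u|/\eta).$$
Integrating this against the kernel gives
$$\tfrac12\le|h(e^{i\omega})|^2\le Ce^\Lambda d_\eta(\omega).\tag{9}$$

The conjugate Poisson kernel is $2r\sin u/(\eta^2+4r\sin^2(u/2))$. It is $O(1/\eta)$ for $|u|\le\eta$, and equals $2/u+O(1+\eta^2/|u|^3)$ for $\eta\le|u|\le\pi$. At the left endpoint of each arc, the continuous branch of the argument therefore satisfies
$$\arg h=\frac1{2\pi}\int_\eta^1\frac{\Lambda+\ln u}u\,du+O(\Lambda)=\frac{\Delta(\Lambda-\Delta/2)}{2\pi}+O(\Lambda).\tag{10}$$
At each right endpoint the sign is reversed.

*Step 2: the test polynomials.* Let $h^*(z)=z^w\overline{h(1/\bar z)}$. The ratio $\theta=h^*/h$ is a finite Blaschke product. On the circle, $\theta=e^{i\varphi}$ with
$$\varphi(\omega)=w\omega-2\arg h(e^{i\omega}),\qquad 3w/4\le\varphi'\le5w/4 .$$
Let $\alpha_1,\dots,\alpha_n$ be the points of $\mathcal I$ at which $\theta=1$. They are at least $1/w$ apart, and (10) gives
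$$n=\beta w+\Psi+O(\Lambda).$$

Define
$$u_j(z)=\frac{1-\theta(z)}{\sqrt{\varphi'(\alpha_j)}\,(1-e^{-i\alpha_j}z)},\qquad v_j=hu_j .$$
Each $v_j$ is a polynomial of degree less than $w$. By Clark's theorem [18], for any finite Blaschke product the functions $u_j$ attached to distinct solutions of $\theta=1$ are orthonormal on the circle.

The formula gives $|u_j(e^{i\omega})|^2\le C\min\{w,\ w^{-1}|\omega-\alpha_j|^{-2}\}$, with circular distance. Summing over the separated points yields
$$\sum_j|u_j(e^{i\omega})|^2\le C\min\{w,\,1/d(\omega)\}.\tag{11}$$
Together, (9) and (11) give $\kappa\le Ce^\Lambda\eta w\le C\Lambda e^\Lambda$.

*Step 3: the eigenvalue count.* Let $\mathbf E$ be the Gram matrix of the $u_j$ over the complement of $\mathcal I$. By (11), $\mathrm{Tr}\,\mathbf E\le C\ln w\le C\Lambda$.

By (9), the Gram matrix of the $v_j$ over $\mathcal I$ dominates $\frac12(\mathbf I-\mathbf E)$. It therefore has at least $n-2\,\mathrm{Tr}\,\mathbf E$ eigenvalues that are at least $1/4$. The entries of $\mathbf V^H\boldsymbol\Pi\mathbf V$ are Riemann sums converging to this Gram matrix, which proves the lemma. ∎

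To prove part 1, take $\eta=e^{-\Delta}\ge\delta$. If $\eta>\eta_0$, then $\Psi=O(\Lambda)$ and there is nothing to prove. Otherwise $\delta w\le21\Lambda$, so $wP/(NL)\le\beta w+22\Lambda$ for large $L$. Lemmas 4 and C.1 give
$$e^{-\Lambda}\ge\varepsilon(\mathbf A)\ge\frac{\Psi-C\Lambda-m}{C\Lambda e^\Lambda},$$
and hence $m\ge\Psi-C\Lambda$. ∎

### D. Proof of Theorem 2, Part 2

Let $\delta'=\min\{e^{-\Delta},\delta_0\}$, where $\delta_0$ is a small constant depending on $\mathcal I$. We first construct a real rational function $f$, without poles on the circle, with three properties:

- (i) $f<0$ outside a set of normalized measure at most $\beta(1+\delta')$;
- (ii) $\int(1_{\mathcal I}-f)^+\le C\Lambda e^{-\Lambda}$;
- (iii) $\frac12\deg f\le\Psi+C(\Lambda+\Delta\ln\Lambda)$.

*Step 1: a coordinate for one arc.* Put $\eta=\pi\beta\delta'/(2J)$. Enlarge one arc by $\eta$ at each end to get $[\omega_1,\omega_2]$, and set
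$$x=\frac{\sin((\omega-\omega_1)/2)}{\sin((\omega_2-\omega)/2)},\qquad s=\ln|x|,\qquad D=\ln\frac1{\sin(\eta/2)}=\Delta+O(1).$$
The coordinate $x$ is a Möbius function of $e^{i\omega}$, and $|d\omega/ds|\le Ce^{-|s|}$.

On the original arc, $x>0$ and $|s|\le D$. At distance more than $2\eta$ from that arc, $x<0$ and $|s|\le D$.

*Step 2: a Newman-type product.* Following [9], consider
$$F(x)=\prod_j\Big(\frac{x+e^{s_j}}{x-e^{s_j}}\Big)^2 .$$
Then $F(-x)=1/F(x)$ and $\ln F(e^s)=2\sum_j\psi(s-s_j)$, where
$$\psi(u)=\ln\coth\frac{|u|}2=2\sum_{k\text{ odd}}\frac{e^{-k|u|}}k .$$
The series shows that $\int_{\mathbb R}\psi(u)\,du=\pi^2/2$, and that $\psi(u+1)\le\psi(u)/e$ for $u>0$.

Let $\Lambda_1=\Lambda+C_1\ln\Lambda\ge D$, with $C_1$ chosen below. Define the density
$$\varrho(s)=\begin{cases}(\Lambda_1-|s|)/(2\pi^2),&|s|\le D,\\ \Lambda_1/\pi^2,&D<|s|\le D+1,\\0,&\text{otherwise.}\end{cases}$$
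Choose $s_j$ by $\int_{-\infty}^{s_j}\varrho(s)\,ds=j$. The number of points is at most $\Psi/J+C(\Lambda+\Delta\ln\Lambda)$.

Let $|s|\le D$. By the geometric decay of $\psi$, the two end blocks of $\varrho$ contribute at least as much to $\psi*\varrho$ as the constant density $\Lambda_1/(2\pi^2)$ on all of $|s'|>D$. Therefore
$$(\psi*\varrho)(s)\ge\frac1{2\pi^2}\int_{\mathbb R}\psi(s-s')(\Lambda_1-|s'|)\,ds'\ge\frac{\Lambda_1-|s|}4-C .$$

Truncating $\psi$ at height $\psi(1/\Lambda_1)$ lowers this convolution by $O(\ln\Lambda_1)$. The truncated function has total variation $O(\ln\Lambda_1)$, and the counting function of the $s_j$ is within one of the primitive of $\varrho$. Integration by parts thus gives
$$\sum_j\psi(s-s_j)\ge\frac{\Lambda_1-|s|}4-C\ln\Lambda_1,$$
with an absolute constant $C$. For any prescribed constant $C_0$, a large enough $C_1$ now ensures that
$$F(e^s)\ge2C_0\,e^{(\Lambda-|s|)/2},\qquad |s|\le D.\tag{12}$$

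To move the poles off the circle, replace each denominator $(x-e^{s_j})^2$ by $(x-e^{s_j})^2+\sigma$, and call the result $F_\sigma$. As $\sigma\downarrow0$, it increases to $F$ for $x>0$. By compactness, (12) holds for $F_\sigma$ with $C_0$ in place of $2C_0$ once $\sigma$ is small. Also $F_\sigma(-e^s)\le1/F(e^s)$.

*Step 3: the function $f$.* Let
$$W=\sum_{k\in\mathbb Z,\ |k|\le D}e^{|k|/2}\,\mathrm{sech}^2(s-k).$$
This is a rational function of $x$ of degree $O(D)$ with no real poles. It satisfies $W\ge ce^{|s|/2}$ for $|s|\le D$, and $W\le Ce^{\min(|s|,D)/2}$ everywhere. In particular, $\int W^2\le CD$.

Fix $C_0$ large, and consider
$$e^{-\Lambda/2}WF_\sigma-e^{-\Lambda}W^2 .$$
The first term is nonnegative everywhere and at least one on the original arc. The whole expression is negative at distance more than $2\eta$ from that arc. Its degree is at most twice the number of points $s_j$, plus $O(D)$. Summing these expressions over the $J$ arcs gives a function $f$ satisfying (i)–(iii).

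*Step 4: from $f$ to a combiner.* Let $\mathbf T(f)$ be the $L\times L$ Toeplitz matrix with $\mathbf v^H\mathbf T(f)\mathbf v=\int f|v|^2$. Half of the poles of $f$ lie outside the disc. By partial fractions, the lower-left block of $\mathbf T(f)$ at every cut has rank at most $\frac12\deg f$.

Choose a small $\sigma'>0$ such that $\mathbf T(f)+\sigma'\mathbf I$ has nonzero trailing principal minors and all negative eigenvalues of $\mathbf T(f)$ remain negative. Gaussian elimination from the last index gives
$$\mathbf T(f)+\sigma'\mathbf I=\mathbf R^H\mathbf S\mathbf R,$$
where $\mathbf R$ is invertible and lower triangular, and $\mathbf S$ is a diagonal matrix of signs. At each cut, the lower-left block of this product is $\mathbf R_{22}^H\mathbf S_2\mathbf R_{21}$. Hence $\mathbf R_{21}$ has rank at most $\frac12\deg f$.

Let $\mathbf A$ consist of the rows of $\mathbf R$ with positive sign. By Szegő's theorem [19], the eigenvalue distribution of $\mathbf T(f)$ converges to the distribution of $f$. Property (i) and Sylvester's law of inertia therefore give $P\le\beta(1+\delta')L+o(L)$.

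The form $\mathbf T(f)$ is nonpositive on $\ker\mathbf A$. Using (ii),
$$\mathrm{Tr}\big(\mathbf T(1_{\mathcal I})\mathbf Q\big)\le\mathrm{Tr}\big(\mathbf T(1_{\mathcal I}-f)\mathbf Q\big)\le L\int(1_{\mathcal I}-f)^+\le CL\Lambda e^{-\Lambda}.$$

To replace $\mathbf T(1_{\mathcal I})$ by $\boldsymbol\Pi$, note that $\mathrm{Tr}\,\boldsymbol\Pi^2=K$ and $\mathrm{Tr}\,\mathbf T(1_{\mathcal I})^2\le\beta L$. The trace of their product is a sum of Fejér means of $1_{\mathcal I}$ at the pilot frequencies, so it equals $K-o(L)$. Hence $\|\boldsymbol\Pi-\mathbf T(1_{\mathcal I})\|_F^2=o(L)$. Cauchy–Schwarz now gives $\varepsilon(\mathbf A)\le C\Lambda e^{-\Lambda}+o(1)$.

Since $\delta'\le\delta+e^{-\Lambda}$, deleting at most $e^{-\Lambda}K+o(L)$ rows achieves $P\le(1+\delta)K$. Each deletion adds at most $1/K$ to the aliasing. By the rank bound on $\mathbf R_{21}$, the remaining rows span a space of state dimension at most $\frac12\deg f$. Lemma 2 realizes the same kernel with orthonormal rows and this much memory.

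Finally, run the construction with $\Lambda+C\ln\Lambda$ in place of $\Lambda$. The aliasing falls below $e^{-\Lambda}$ for large $L$, and the memory bound grows by $O(\Lambda+\Delta\ln\Lambda)$. ∎

### E. Proof of Theorem 3

Put $\lambda=b\ln4$, so that $m_0=J\lambda/\pi^2$. For bounded $b$, inequality (8) follows from $\mu^{\rm Opt}\le\mu^*\le C$. We may thus assume that $b$ is large.

*Lower bound in (8).* Let $\ell=c_1\lambda e^{-m/m_0}$, with a small constant $c_1\le1/8$. If $\ell<1$, the claim follows from $\mu^*\ge\mu^{\rm Opt}$. Otherwise, suppose that some system has $\mu\le a_-^2e^{\ell-\lambda}$.

By (3),
$$\lambda(1-1/\chi)\le\ell+2\ln\chi+2 .$$
Since $\chi\le b$, this forces $\chi\le2$. It follows that $\chi-1\le\delta:=10\ell/\lambda$, and $\delta\le1$ for small $c_1$.

Lemma 3 also gives $\varepsilon(\mathbf A)\le e^{-(\lambda-\ell)}$. Apply Theorem 2 with $\Lambda=\lambda-\ell$. Here $\Delta=\ln(\lambda/(10\ell))$, and both $\ell\Delta$ and $\Delta^2$ are $O(\lambda)$. Hence
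$$m\ge m_0\big(\ln(\lambda/\ell)-C_2\big)=m+m_0\big(\ln(1/c_1)-C_2\big),$$
where $C_2$ does not depend on $c_1$. This is a contradiction for $c_1<e^{-C_2}$.

*Upper bound in (8).* Set $\delta=\max\{C_3e^{-m/m_0},1/\lambda\}$. If $\delta>1$, the estimate $\hat{\mathbf g}=\mathbf 0$ suffices.

Otherwise, use Theorem 2 with $\Lambda=\lambda$. The memory needed is at most $m_0\ln(1/\delta)+C\lambda$, which is at most $m$ when $C_3$ is large. With $M=\lfloor2^{b/(1+\delta)}\rfloor$, inequality (4) gives $\mu\le Ce^{-\lambda+\lambda\delta}$, as required.

*Part 2.* Let $\tau=\min\{(m/m_0-\ln b)/2,\ \ln b\}$, which tends to infinity. Take $\delta=e^{-\tau}/b$ and $\Lambda=\lambda+\tau$. Theorem 2 needs memory at most $m_0(\ln b+\tau+C)$, which is eventually at most $m$.

Now $4^be^{-\Lambda}\to0$ and $b\delta\to0$. For identical users, $\mu^{\rm Opt}=a_+^2(1+\gamma)4^{-b}$, so (4) gives the limit.

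*Part 3.* Order the outputs so that $M_1\ge M_2\ge\cdots$. Call the first $\min(P,NK)$ outputs *fine* and the others *coarse*. We first show that the coarse outputs carry few bits.

If there are any, apply (2) with $1/\tau=\max\{M_{NK},4\}$. For fine outputs, $1/\tau+M_j-1\le3M_j$. For coarse outputs, $1+\tau(M_j-1)\le\sqrt{M_j}$. Therefore
$$\mu\ge\frac{a_-^2}9\,4^{-b}\prod_{\text{coarse}}M_j^{1/(NK)} .$$
Since $\mu\le B\mu^{\rm Opt}$, the coarse outputs carry at most
$$I=2\sum_{\text{coarse}}\ln M_j\le C_BNK$$
nats.

Set $\eta=(\ln b)/b$ and $\Lambda=\lambda-C_4/\eta$, with $C_4$ chosen below. Take $w$ and $\mathbf V$ from Lemma C.1. Since $\|\mathbf V\|^2\le\kappa$, for each window $\mathcal T$ of length $w$ the matrix $\boldsymbol\Pi_{\mathcal T}$ has at least $n'$ eigenvalues exceeding $1/(5\kappa)$, where $n'\ge\beta w+\Psi-C\Lambda$. Suppose, for a contradiction, that
$$m\le n'-\beta w-2\Lambda .$$

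Divide time into $\lfloor L/w\rfloor$ windows of length $w$ and a final remainder. Reveal the received pilots, the dither and the noise in the remainder. For each window $\mathcal T$, also reveal the contribution of its noise $\boldsymbol\xi_{\mathcal T}$ to its fine outputs and to its final state.

All boundary states and fine outputs are now known. The vectors $\boldsymbol\xi_{\mathcal T}$ remain independent, and the coarse outputs in $\mathcal T$ depend only on $\boldsymbol\xi_{\mathcal T}$. The windows therefore stay independent given those outputs, and their contributions to the MSE add.

Before the coarse outputs are observed, $\boldsymbol\xi_{\mathcal T}$ is standard Gaussian on an affine subspace of codimension at most $p_{\rm fine}(\mathcal T)+mN$. By interlacing, the form $\boldsymbol\Pi_{\mathcal T}\otimes\mathbf I$ restricted to that subspace has at least
$$k_{\mathcal T}=\big(Nn'-p_{\rm fine}(\mathcal T)-mN\big)^+$$
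eigenvalues exceeding $1/(5\kappa)$.

If the coarse outputs in $\mathcal T$ carry $I_{\mathcal T}$ nats, the Gaussian distortion-rate function bounds the total squared error from this window below by
$$\frac{a_-^2}{5\kappa}\,k_{\mathcal T}\,e^{-I_{\mathcal T}/k_{\mathcal T}},$$
read as zero when $k_{\mathcal T}=0$.

For large $L$,
$$k:=\sum_{\mathcal T}k_{\mathcal T}\ge N\lfloor L/w\rfloor(\beta w+2\Lambda)-NK\ge NL\eta/21 .$$
The function $ke^{-I/k}$ is convex and homogeneous in $(k,I)$. Summing over the windows therefore gives
$$\mu\ge\frac{a_-^2\,k\,e^{-I/k}}{5\kappa NK}\ge\frac{c\eta}\Lambda\,e^{-\Lambda-C_B'/\eta},$$
where $C_B'\ge1$ does not depend on $C_4$. Choose $C_4=2C_B'$. For large $b$, the right side exceeds $B\mu^{\rm Opt}$, a contradiction.

Hence $m\ge\Psi-C\Lambda$, with $\Delta=\ln b-\ln\ln b$. Since $\Lambda\Delta\ge\lambda\Delta-C_4b$ and $\Delta^2=O(b)$, part 3 follows. ∎
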